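# Risk-Sensitive Actor-Critic without Critic Approximation Error: When It Is Possible and What It Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive and robust actor-critic methods evaluate a policy through a nonlinear Bellman equation. With function approximation, their guarantees contain a critic error $\varepsilon_{\rm critic}$ that more data does not reduce. For the expected reward, compatible features remove this term. We determine the risk criteria for which it can be removed, and at what cost.

For the long-run exponential cost, we give a single-loop natural actor-critic that runs on one trajectory and has no critic error. Its bounds do not depend on the number of states. The critic reaches accuracy $\epsilon$ with $\widetilde O(\epsilon^{-2-\zeta})$ samples for an explicit exponent $\zeta$, and this exponent is optimal. The actor reaches gradient norm $\epsilon$ with $\widetilde O(\epsilon^{-4-\zeta})$ samples. It reaches optimality gap $\epsilon+O(\sqrt{\varepsilon_{\rm actor}})$ with $\widetilde O(\epsilon^{-2-\zeta})$ samples. For chains that regenerate with probability $1-r$ per step, polynomial sample complexity is possible exactly when the risk parameter $\beta$ satisfies $re^\beta<1$.

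Outside the exponential family, the error cannot be removed. For every other nested law-invariant convex risk measure, estimating the gradient to constant accuracy from trajectories takes $\Omega(\sqrt{|\mathcal S|})$ samples.

## 1 Introduction

Risk-sensitive reinforcement learning replaces the expected cost by a criterion that penalizes unfavorable outcomes. The classical choice is the long-run exponential cost (Howard & Matheson, 1972). More generally, one applies a convex risk measure at every step (Ruszczyński, 2010). This covers iterated CVaR and rectangular robust MDPs with divergence balls (Iyengar, 2005). In large state spaces these criteria are optimized by actor-critic (AC) methods, whose critic approximates the solution of a nonlinear Bellman equation. A misspecified critic biases the gradient, which leaves an error $\varepsilon_{\rm critic}$ in the limit.

For the expected reward this error is avoidable. The policy gradient depends on the value function only through its projection on the score functions of the policy (Sutton et al., 1999; Konda & Tsitsiklis, 2003). Wang et al. (2024) showed that a $k$-step critic can track this projection while its features change with the actor, and obtained finite-sample bounds without $\varepsilon_{\rm critic}$. To our knowledge, no such bound is known for a nonlinear Bellman equation. This paper answers the resulting question: *which risk criteria admit a critic without approximation error, and how many samples does it need?*

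### 1.1 Challenges and Contributions

**Table 1.** Methods for the long-run exponential cost. Here $\epsilon$ bounds the gradient norm, not its square.

| Reference | Critic | Sample size | Comments |
|---|---|---|---|
| Borkar (2001) | tabular | asymptotic | visits all states |
| Basu et al. (2008) | fixed features | asymptotic | evaluation only, critic error |
| Moharrami et al. (2024) | none | asymptotic | needs returns to one state |
| Guin et al. (2025) | fixed features | asymptotic | critic error |
| This paper | compatible | $\widetilde O(\epsilon^{-4-\zeta})$ | no critic error, any number of states |

For the exponential cost, the compatible projection must be taken under a left eigenvector of an unknown matrix. The trajectory does not sample from this distribution, and approximating it would introduce a second persistent error. We reach it by weighting a $k$-step eligibility trace with the exponential cost of the same $k$ steps.

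The bias of the resulting critic decays geometrically in $k$, but its variance grows geometrically. Thus $k=\Theta(\log(1/\epsilon))$ now costs a polynomial factor $\epsilon^{-\zeta}$ (Theorems 1 and 2). Theorem 3 shows that no method avoids this factor. Some polynomial loss occurs for every $\beta>0$ and every regeneration probability below one.

For other risk criteria, the value depends on *when* randomness is resolved. Trajectories do not reveal this unless states repeat. Theorem 4 uses this observation to rule out an error-free critic for all of them.

### 1.2 Related Work

**Exponential cost.** Table 1 lists the closest algorithms. The gradient formula we use is a form of Borkar's (2001) sensitivity formula. Small-risk conditions for solving the Bellman equation appear in Di Masi & Stettner (2000). Fei et al. (2020) give finite-sample results for episodic tabular problems. Hu & Wager (2023) find a similar balance between geometric bias and geometric variance in off-policy evaluation.

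**Other risk criteria.** Tamar & Mannor (2013) construct compatible features for a variance-penalized return, whose moments satisfy linear equations. The guarantees for nested coherent risk (Tamar et al., 2015) and robust MDPs (Zhou et al., 2023) contain approximation errors. Our impossibility result combines two known ideas. One is the aliasing argument for the Bellman error (Sutton & Barto, 2018, §11.6). The other is that law invariance and time consistency single out the entropic risk (Kupper & Schachermayer, 2009).

**Risk-neutral actor-critic.** From Wang et al. (2024) we take the $k$-step critic with time-varying compatible features, and the method of bounding the tracking error and the gradient norm by each other. Theorem 2 also uses the KL potential of Agarwal et al. (2021). It relies on the observation of Mondal & Aggarwal (2024) that this potential sees only the signed error of the critic.

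## 2 Preliminaries

**Risk-sensitive MDPs.** The state set $\mathcal S$ and the action set $\mathcal A$ are finite but arbitrarily large. Write $x=(s,a)$. The kernel $P$ and the cost $c(x)\in[0,1]$ are unknown. Fix $\beta>0$ and put $w=e^{\beta c}$ and $W=e^\beta$. For a policy $\pi_\omega$, $\omega\in\mathbb R^d$, the goal is to minimize
$$J(\omega)=\lim_{n\to\infty}\frac1{\beta n}\log \mathbb E M_n,\qquad M_n=\prod_{j=0}^{n-1}w(x_j).$$

Let $P_\omega(x,x')=P(s'|x)\pi_\omega(a'|s')$ and $L_\omega={\rm diag}(w)P_\omega$. We often drop the subscript $\omega$. The multiplicative Bellman equation is $Lh=\lambda h$ with $h>0$, and then $J=\beta^{-1}\log\lambda$.

The *twisted kernel* $\widetilde P(x,x')=L(x,x')h(x')/(\lambda h(x))$ is stochastic. Multiplying its entries along a path gives
$$\mathbb E_x[M_nf(x_0,\dots,x_n)]=\lambda^nh(x)\,\widetilde{\mathbb E}_x[f(x_0,\dots,x_n)/h(x_n)].\tag{1}$$

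Let $D$ and $\widetilde D$ be the stationary laws of $P_\omega$ and $\widetilde P$. Scale $h$ so that $\xi=\widetilde D/h$ is a probability distribution. Then $\xi L=\lambda\xi$, $\xi(h)=1$ and $\xi(w)=\lambda$. The first identity shows that, under $\xi$, the action given the state has law $\pi_\omega$.

**Compatible function approximation.** Let $\phi=\nabla_\omega\log\pi_\omega$ and $\bar h(s)=\sum_a\pi_\omega(a|s)h(s,a)$. Define the multiplicative advantage $A=\lambda(h-\bar h)$ and the matrix $F=\xi(\phi\phi^\top)$. For a ridge parameter $\gamma\ge0$, the compatible critic is
$$\bar\theta_\omega=\arg\min_\theta\ \xi\big((A-\phi^\top\theta)^2\big)+\gamma\|\theta\|^2 .$$

**Proposition 1.** *Under Assumptions 1 and 2 below, $\nabla\lambda=\lambda\widetilde D(\phi)=\xi(\phi A)=(F+\gamma I)\bar\theta_\omega$.*

Thus $\bar\theta_\omega$ is an exact preconditioned gradient, however poorly $\phi^\top\bar\theta_\omega$ approximates $A$.

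**Nested risk criteria.** A *risk measure* $\mathcal R$ maps finitely valued random variables on an atomless probability space to real numbers. We require it to be law invariant, monotone and convex, with $\mathcal R(0)=0$ and $\mathcal R(X+t)=\mathcal R(X)+t$.

The *entropic family* consists of $\beta^{-1}\log\mathbb Ee^{\beta X}$ for $0<\beta<\infty$, together with its limits, the mean and the maximum. With a finite horizon and terminal value zero, $\mathcal R$ defines a value in two standard ways:
$$V_j(s)=\mathcal R\big(c(s,a)+V_{j+1}(s')\big),\quad a\sim\pi(\cdot|s),\ s'\sim P(\cdot|s,a),\tag{2}$$
$$V_j(s)=\sum_a\pi(a|s)\,\mathcal R\big(c(s,a)+V_{j+1}(s')\big),\quad s'\sim P(\cdot|s,a).\tag{3}$$
The exponential cost has the form (2). Rectangular robust MDPs with $f$-divergence balls have the form (3), when perturbations are supported on the nominal support.

## 3 Main Results

**Algorithm 1** (risk-sensitive natural actor-critic with compatible features). Choose $\omega_0$, and set $\theta_0=0$ and $\hat\lambda_0=z_0=1$. For $t=0,\dots,T-1$:

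1. Continue the trajectory under $\pi_{\omega_t}$ for $\ell+k+1$ steps. Call the last $k+1$ pairs $x_0,\dots,x_k$, and let $\phi=\phi_{\omega_t}$.
2. Form the weight $M=\prod_{j<k}w(x_j)$, the trace $Z=\sum_{j\le k}\phi(x_j)$, and the error $\delta=w(x_k)-\hat\lambda_t$.
3. Set $g_t=\big(\delta Z-(\phi(x_k)\phi(x_k)^\top+\gamma I)\theta_t,\ \delta\big)$.
4. **Critic:** $(\theta_{t+1},\hat\lambda_{t+1})=\Pi\big[(\theta_t,\hat\lambda_t)+\alpha(M/z_t)g_t\big]$.
5. **Normalizer:** $z_{t+1}=(1-\alpha)z_t+\alpha M$.
6. **Actor:** $\omega_{t+1}=\omega_t-\eta\theta_t$.

Here $\Pi$ projects onto $\{\|\theta\|\le1+WC_\phi/\mu\}\times[0,W+1]$, with $C_\phi$ and $\mu$ as in Assumption 2.

**Assumption 1 (Ergodicity).** There are $H,m,\chi\ge1$ and $\rho,\rho_0\in(0,1)$ such that for all $\omega$, $x$ and $n\ge0$:

- (a) $Lh=\lambda h$ has a positive solution with $\max h\le H\min h$.
- (b) $\|\widetilde P^n(x,\cdot)-\widetilde D\|_1\le m\rho^n$ and $\|P_\omega^n(x,\cdot)-D\|_1\le m\rho_0^n$.
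- (c) $\mathbb E_xM_n^2\le m\chi^n\lambda^{2n}$.

**Assumption 2 (Smoothness).** The function $\log\pi_\omega(a|s)$ is twice continuously differentiable in $\omega$, with $\|\phi\|\le C_\phi$ and $\|\nabla\phi\|\le L_\phi$. Also $F+\gamma I\succeq\mu I$ for some $\mu\in(0,1]$. This last condition is automatic when $\gamma>0$.

The exponent in our bounds is
$$\zeta=\frac{\log\chi}{\log(1/\rho)}.$$
Let $\mathcal D(r)$ be the class of MDPs for which some distribution $\nu$ satisfies $P(\cdot|x)\ge(1-r)\nu$ for all $x$.

**Proposition 2.** *If $rW<1$, every MDP in $\mathcal D(r)$ satisfies Assumption 1 with*
$$H=\frac{W(1-r)}{1-rW},\quad \rho=rW,\quad \chi=\frac{(H+1)^2}{4H},\quad\rho_0=r,\quad m=2H^2.$$

Below, $C$ and $c$ denote positive constants that depend only on $\beta$, $\gamma$ and the constants in the assumptions. The letter $K$ denotes a quantity of the form $Ck^C$. All three may change between occurrences. We take
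$$k\ge2,\qquad \ell=\lceil k\log\rho/\log\rho_0\rceil,\qquad\alpha\le\tfrac12,\qquad\alpha\chi^k\log(1/\alpha)\le c_0,$$
for a small constant $c_0$. We also fix $K_0=C_0k^{C_0}$ for a large constant $C_0$.

### 3.1 Critic: Weighted $k$-step TD

One window of length $k$ approximates both the distribution $\xi$ and the value function $h$.

**Proposition 3.** *For every initial pair $x$, each of*
$$\mathbb E_x[M_k(w(x_k)-\lambda)],\quad \mathbb E_x[M_k(\phi\phi^\top(x_k)-F)],\quad \mathbb E_x\big[M_k\big((w(x_k)-\lambda)Z-\nabla\lambda\big)\big]$$
*has norm at most $Ck\rho^k\lambda^k$.*

Next we bound the tracking error by the gradient norm. Put $\Delta=\alpha\chi^k+\rho^{2k}$.

**Proposition 4.** *For $0\le\eta\le\alpha/K_0$,*
$$\frac1T\sum_{t<T}\mathbb E\|\theta_t-\bar\theta_{\omega_t}\|^2\le \frac{K\eta^2}{\alpha^2}\cdot\frac1T\sum_{t<T}\mathbb E\|\nabla J(\omega_t)\|^2+K\Big(\frac1{\alpha T}+\Delta\Big).$$
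*If $\eta=0$, then $\mathbb E\|\theta_T-\bar\theta_{\omega_0}\|^2\le K(e^{-c\alpha T}+\Delta)$.*

For all sample complexities we choose $k=\lceil\log(1/\epsilon)/\log(1/\rho)\rceil$. Then $\rho^k\le\epsilon$ and $\chi^k\le\chi\epsilon^{-\zeta}$. Factors of $K$ are absorbed by shrinking $\epsilon$ polylogarithmically.

With $\eta=0$ and $\alpha=\epsilon^2\chi^{-k}$, the critic therefore reaches accuracy $\epsilon$ after $\widetilde O(\epsilon^{-2-\zeta})$ transitions.

### 3.2 Non-asymptotic Bounds for the Actor

**Theorem 1.** *With $\eta=\alpha/K_0$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J(\omega_t)\|^2\le K\Big(\frac1{\alpha T}+\alpha\chi^k+\rho^{2k}\Big).$$
*Taking $\alpha=\epsilon^2\chi^{-k}$ gives an $\epsilon$-stationary point of $J$, in expectation, with $\widetilde O(\epsilon^{-4-\zeta})$ transitions.*

For global optimality, let $\pi^*$ be any stationary policy whose matrix $L^*$ has spectral radius $\lambda^*\le\inf_\omega\lambda_\omega$. An optimal policy qualifies. Let $\xi^*$ be a probability vector with $\xi^*L^*=\lambda^*\xi^*$. Put $J^*=\beta^{-1}\log\lambda^*$ and ${\rm KL}(\omega)=\mathbb E_{s\sim\xi^*}{\rm KL}(\pi^*(\cdot|s)\,\|\,\pi_\omega(\cdot|s))$. Define the transfer error along the iterates by
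$$\varepsilon_{\rm actor}=\frac1T\sum_{t<T}\mathbb E\,\xi^*\big((A_{\omega_t}-\phi_{\omega_t}^\top\bar\theta_{\omega_t})^2\big).$$
It measures how well the policy class expresses the improvement direction. When $\gamma>0$ it includes the ridge bias.

**Theorem 2.** *With $\eta=\alpha/K_0$,*
$$\frac1T\sum_{t<T}\mathbb EJ(\omega_t)-J^*\le K\Big(\frac{1+{\rm KL}(\omega_0)}{\alpha T}+\alpha\chi^k+\rho^k\Big)+\frac H\beta\sqrt{\varepsilon_{\rm actor}}.$$
*Taking $\alpha=\epsilon\chi^{-k}$ gives gap $\epsilon+O(\sqrt{\varepsilon_{\rm actor}})$ with $\widetilde O\big((1+{\rm KL}(\omega_0))\epsilon^{-2-\zeta}\big)$ transitions.*

*Proof sketch.*

**Step 1 (Normalizer).** The weights have only a second-moment bound. They are nonnegative, however, so $z_t$ is exponentially unlikely to be too small.

**Step 2 (Tracking error).** The targets of the critic and the normalizer move at speed proportional to $\eta\|\theta_t\|$. This is controlled by the gradient and the tracking error.

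**Step 3 (Gradient).** By Proposition 1, the actor descends up to the tracking error. Closing the loop with Step 2 proves Theorem 1.

**Step 4 (Optimality gap).** A multiplicative performance difference identity leaves one term that is linear in the tracking error. Summation by parts shows that its time average is of second order. This proves Theorem 2. ∎

### 3.3 Lower Bounds

A *learner* knows the criterion and the policy class. It chooses actions arbitrarily and observes states and costs, but cannot reset to a visited state.

We use a state-independent policy class with $\omega\in\mathbb R$. An action consists of three independent bits, with
$$\Pr(a_1=1)=p_0+p_1\sin\omega,\quad\Pr(a_2=1)=p_0+p_1\cos\omega,\quad\Pr(a_3=1)=\tfrac12.\tag{4}$$
Unless stated otherwise, $p_0=1/2$ and $p_1=1/4$.

**Theorem 3.** *Consider any one of these tasks: estimating $\nabla J(0)$ or $\bar\theta_0$ to accuracy $\epsilon$, finding an $\epsilon$-stationary point, or finding an $\epsilon$-optimal policy in the class (4). Suppose a learner succeeds with probability $2/3$ after $N$ transitions on every MDP in one of the classes below. Then $N\ge\epsilon^{-2-\zeta'}$ for all small $\epsilon$, in each of the following cases.*

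- *(a) The class is given by Assumption 1 with any $\rho<1<\chi$ and $\beta\ge\log(\chi/\rho)$. Here $\zeta'<\zeta$ is arbitrary, and $H,m,\rho_0$ are suitable constants independent of $\epsilon$.*
- *(b) The class is $\mathcal D(r)$ with $rW<1$. With $\chi_0=\cosh^2(\beta/2)$,*
$$\zeta'<\max\Big\{\frac{\log\chi_0}{\log(1/(r\chi_0))},\ \frac{\log(rW^2)}{\log(1/(rW))}\Big\}.$$
- *(c) The class is $\mathcal D(r)$ with $rW\ge1$, and $\zeta'$ is arbitrary.*

Part (a) shows that the exponent of the critic is optimal. Part (c) shows that the threshold in Proposition 2 is sharp. As $\beta\to0$, the excess exponents from part (b) and Proposition 2 are both $\Theta(\beta^2)$, and their ratio tends to $(1-r)^2$.

**Theorem 4.** *Let $J$ be the initial value in an episodic problem of horizon four.*

- *(a) Under (2), suppose $\mathcal R$ is not in the entropic family. The task is to estimate $\nabla J(0)$.*
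- *(b) Under (3), suppose $\mathcal R$ is not the mean. The task is to estimate $\nabla J(0)$, or to find a stationary point.*

*In each case there are $\epsilon_0>0$, a cost bound and a class (4), depending only on $\mathcal R$, with the following property. Every learner that uses $N$ transitions misses accuracy $\epsilon_0$, with probability above $1/3$, on some MDP with $O(N^2)$ states.*

Conversely, the finite-horizon gradient is estimable in all remaining cases. For entropic risk under (2), it equals $\mathbb E[e^{\beta\sum c}\sum\phi]/(\beta\mathbb Ee^{\beta\sum c})$. For the mean it is the usual policy gradient. For the maximum under (2) it vanishes at policies of full support.

## 4 Conclusion

Among nested law-invariant convex risk criteria, only the entropic family admits a critic without approximation error on trajectory data. For the long-run exponential cost, compatible features provide such a critic with the optimal sample exponent. For the other criteria, removing $\varepsilon_{\rm critic}$ requires additional structure, such as realizability, or stronger access to the MDP.

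Three gaps remain:

- The stationarity bound exceeds our lower bound by a factor $\epsilon^{-2}$.
- Theorem 2 has the exponent of the lower bound, but our hard instances do not control $\varepsilon_{\rm actor}$. We therefore do not claim that it is minimax optimal.
- For $\mathcal D(r)$ we determine the threshold and the small-$\beta$ order of the excess exponent, but not its exact value.

# Appendix

## A Supporting Lemma and Proofs for Propositions 1–3

Since $\xi(h)=1$, we have $1/H\le h\le H$. By (1), $\lambda^{-n}\mathbb E_xM_n\in[1/H,H]$. Also $1\le\lambda\le W$. Define
$$\bar z_\omega=\mathbb E_{x_0\sim D}M_k,\qquad\bar Z_\omega=\mathbb E_{x_0\sim D}[M_kZ]/\bar z_\omega.$$

**Lemma 1.** *We have $\nabla\lambda=\lambda\widetilde D(\phi)$. The maps $\nabla\lambda$, $F$ and $\bar\theta$ are $C$-Lipschitz in $\omega$. The maps $\log\bar z$ and $\bar Z$ are $K$-Lipschitz.*

*Proof of Lemma 1 and Proposition 1.* By Assumption 1(b), the eigenvalue $1$ of $\widetilde P$ is simple. Hence $\lambda$ is a simple eigenvalue of $L$. It is the spectral radius, because $h>0$. So $\lambda$, $h$ and $\widetilde D$ are continuously differentiable.

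Let a prime denote the derivative in a unit direction. Put $\psi=(\log\pi_\omega)'$ and $g=(\log h)'$. Differentiating $Lh=\lambda h$ gives
$$(\log\lambda)'+g=\widetilde P(\psi+g).$$
Integrating against $\widetilde D$ gives $(\log\lambda)'=\widetilde D(\psi)$. Therefore $\nabla\lambda=\lambda\xi(h\phi)$.

The score has conditional mean zero under $\xi$, so $\xi(\bar h\phi)=0$ and $\nabla\lambda=\xi(\phi A)$. The normal equations for $\bar\theta$ now prove Proposition 1.

Iterating the displayed equation gives $g-\widetilde D(g)=\sum_{n\ge1}(\widetilde P^n\psi-\widetilde D(\psi))$. So the oscillation of $g$ is at most $C$. Next,
$$\widetilde P'(x,x')=\widetilde P(x,x')\,[\psi(x')+g(x')-g(x)-(\log\lambda)'],$$
so the rows of $\widetilde P'$ have $\ell_1$ norm at most $C$. They also sum to zero. Hence $\widetilde D'=\sum_{n\ge0}\widetilde D\widetilde P'\widetilde P^n$ has $\ell_1$ norm at most $C$. The same argument bounds $\|D'\|_1$.

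Differentiating $\widetilde D(1/h)=1$ bounds $\xi(g)$, and therefore $\|g\|_\infty$. Thus $\|\xi'\|_1\le C$. The claims for $\nabla\lambda$, $F$ and $\bar\theta$ follow.

Finally, differentiate $\bar z$ and $\bar z\bar Z$ by the likelihood ratio rule. The score of the path is $O(k)$, $Z$ and $Z'$ are $O(k)$, and $\|D'\|_1\le C$. Moreover $\mathbb E_xM_k\le H^2\bar z$. This gives $|\bar z'|\le Ck\bar z$ and $\|\bar Z'\|\le Ck^2$. ∎

*Proof of Proposition 2.* Write $P_\omega=(1-r)\mathbf 1\nu_\omega+rQ$, where $\nu_\omega=\nu\times\pi_\omega$ and $Q$ is stochastic. By Perron–Frobenius, the spectral radius $\lambda\ge1$ of $L$ has an eigenvector $h\ge0$. It satisfies
$$\lambda\max h\le W\big((1-r)\nu_\omega(h)+r\max h\big).$$
Since $\lambda>rW$, this forces $\nu_\omega(h)>0$. For this proof, scale $h$ so that $\nu_\omega(h)=1$. Then
$$\frac{1-r}{\lambda-r}\le h\le\frac{W(1-r)}{\lambda-rW}.$$
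The ratio of these bounds decreases in $\lambda$. Taking $\lambda=1$ gives (a).

The upper bound also gives $P_\omega h\le(1-r)\lambda/(\lambda-rW)$. Hence
$$\widetilde P(x,x')=\frac{P_\omega(x,x')h(x')}{P_\omega h(x)}\ge(1-rW)\,\nu_\omega(x')h(x').$$
Doeblin's coupling, applied to both kernels, gives (b).

For (c), write
$$\frac{M_n}{\lambda^n}=\frac{h(x_0)}{h(x_n)}\prod_{j<n}\frac{h(x_{j+1})}{P_\omega h(x_j)}.$$
A random variable $X\in[a,Ha]$ satisfies $\mathbb EX^2\le(H+1)a\,\mathbb EX-Ha^2\le\chi(\mathbb EX)^2$. Apply this conditionally to each factor of the product. ∎

*Proof of Proposition 3.* If $\xi(f)=0$, then $\widetilde D(f/h)=0$. By (1),
$$|\mathbb E_x[M_kf(x_k)]|=\lambda^kh(x)\,|\widetilde P^k(f/h)(x)|\le C\lambda^k\rho^k\|f\|_\infty.$$
This proves the first two bounds.

For the third, let $f=(w-\lambda)/h$. By (1),
$$\mathbb E_x[M_k(w(x_k)-\lambda)Z]=\lambda^kh(x)\sum_{j=0}^k\widetilde P^j\big(\phi\,\widetilde P^{k-j}f\big)(x).$$
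We have $\|\widetilde P^{k-j}f\|_\infty\le C\rho^{k-j}$. Replacing $\widetilde P^j(x,\cdot)$ by $\widetilde D$ therefore changes each term by at most $C\rho^k$.

Moreover $f=\lambda(\widetilde P-I)(1/h)$, so the resulting sum telescopes:
$$\sum_{i=0}^k\widetilde D(\phi\,\widetilde P^if)=\lambda\widetilde D\big(\phi\,\widetilde P^{k+1}(1/h)\big)-\lambda\xi(\phi)=\nabla\lambda+O(\rho^k).$$
Together with $\mathbb E_xM_k=\lambda^kh(x)(1+O(\rho^k))$, this proves the claim. ∎

## B Tracking Error and Stationarity Analysis

A subscript $t$ on a function of $\omega$ means evaluation at $\omega_t$. Let $\mathbb E_t$ condition on the history before iteration $t$. This history also determines $\omega_{t+1}$. Put
$$p_t=(\theta_t,\hat\lambda_t),\quad\bar p_t=(\bar\theta_t,\lambda_t),\quad e_t=(e_t^\theta,e_t^\lambda)=p_t-\bar p_t,\quad Y_t=M/\bar z_t,\quad v_t=z_t/\bar z_t.$$
Then $p_{t+1}=\Pi[p_t+\alpha Y_tg_t/v_t]$ and $\|g_t\|\le K$. The projection set contains the unit ball around $\bar p_t$.

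### B.1 The Mean Update

After the first $\ell$ steps, the law of $x_0$ is within $m\rho^k$ of $D_t$. Hence
$$\mathbb E_tY_t=1+O(\rho^k),\quad\mathbb E_t[Y_tZ]=\bar Z_t+O(k\rho^k),\quad\mathbb E_tY_t\ge H^{-2},\quad\mathbb E_tY_t^2\le\sigma^2:=mH^2\chi^k.$$
By Proposition 1, the first component of $g_t$ is
$$[(w(x_k)-\lambda_t)Z-\nabla\lambda_t]-(\phi\phi^\top(x_k)-F_t)\theta_t-(F_t+\gamma I)e_t^\theta-e_t^\lambda Z.$$
The second component is $(w(x_k)-\lambda_t)-e_t^\lambda$. Proposition 3 therefore gives
$$\|\mathbb E_t[Y_tg_t]+G_te_t\|\le K\rho^k,\qquad G_t=\begin{pmatrix}F_t+\gamma I&\bar Z_t\\0&1\end{pmatrix}.\tag{5}$$

Use the norm $\|e\|_\kappa^2=\|e^\theta\|^2+\kappa(e^\lambda)^2$, where $\kappa=1+(k+1)^2C_\phi^2/\mu$. The projection acts on the two components separately, so it is nonexpansive in this norm. Since $\|\bar Z_t\|\le(k+1)C_\phi$, Young's inequality gives
$$\langle e,G_te\rangle_\kappa\ge\tfrac\mu2\|e\|_\kappa^2.\tag{6}$$
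Let $X_t=\|e_t\|_\kappa^2\le K$ and $N_t=(v_t-1)^2$.

### B.2 Bound on the Normalizer

We have $v_{t+1}=\tau_t((1-\alpha)v_t+\alpha Y_t)$, where $\tau_t=\bar z_t/\bar z_{t+1}$. By Lemma 1 and the choice of $K_0$,
$$|\tau_t-1|\le K\eta\|\theta_t\|\le\alpha/4.$$
Consequently
$$|\mathbb E_tv_{t+1}-1|\le(1-\alpha/2)|v_t-1|+C\alpha\rho^k+K\eta\|\theta_t\|.$$
The conditional variance of $v_{t+1}$ is at most $4\alpha^2\sigma^2$. Convexity of the square now gives
$$\mathbb EN_{t+1}\le(1-\alpha/2)\mathbb EN_t+C\alpha\Delta+\frac{K\eta^2}\alpha\mathbb E\|\theta_t\|^2.\tag{7}$$
Since $N_0\le1$, it follows that $\mathbb EN_t\le K$ for all $t$.

For the lower tail, note that $v_{t+1}\ge(1-2\alpha)v_t+\alpha Y_t/2$. Thus
$$v_t\ge\sum_{j<t}a_jY_j,\qquad a_j=\tfrac\alpha2(1-2\alpha)^{t-1-j}.$$
For $t\ge t_0:=\lceil1/\alpha\rceil$ we have $\sum a_j\ge1/5$ and $\sum a_j^2\le\alpha/8$. Since $Y_j\ge0$,
$$\mathbb E_je^{-sY_j}\le\exp(-sH^{-2}+s^2\sigma^2/2)\qquad(s\ge0).$$
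Let $v_*=1/(10H^2)$. Chernoff's method and the choice of $c_0$ give
$$\Pr(v_t<v_*)\le\exp\big(-4v_*^2/(\alpha\sigma^2)\big)\le\alpha^2\qquad(t\ge t_0).\tag{8}$$

### B.3 Proofs of Proposition 4 and Theorem 1

Let $t\ge t_0$. On $\{v_t\ge v_*\}$, (5), (6) and Young's inequality give
$$\mathbb E_t\|p_{t+1}-\bar p_t\|_\kappa^2\le\Big(1-\frac{\alpha\mu}{2v_t}\Big)X_t+K\alpha\Delta.$$
If $v_t\le2$, the factor is at most $1-\alpha\mu/4$. If $v_t>2$, then $X_t\le KN_t$. By (8), the event $\{v_t<v_*\}$ contributes at most $K\alpha^2$ in expectation. Hence
$$\mathbb E\|p_{t+1}-\bar p_t\|_\kappa^2\le(1-\alpha\mu/4)\mathbb EX_t+K\alpha(\Delta+\mathbb EN_t).$$
By Lemma 1, $\|\bar p_{t+1}-\bar p_t\|_\kappa\le K\eta\|\theta_t\|$. Another application of Young's inequality gives
$$\mathbb EX_{t+1}\le(1-\alpha\mu/8)\mathbb EX_t+K\alpha(\Delta+\mathbb EN_t)+\frac{K\eta^2}\alpha\mathbb E\|\theta_t\|^2.\tag{9}$$
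For $\eta=0$, unrolling (7) and then (9) proves the second claim of Proposition 4.

In general, let $\mathcal E$ and $\mathcal G$ be the sums of $\mathbb E(X_t+N_t)$ and $\mathbb E\|\nabla\lambda_t\|^2$ over $t_0\le t<T$. Proposition 1 gives
$$\|\theta_t\|^2\le C(X_t+\|\nabla\lambda_t\|^2).\tag{10}$$
Sum (7), and substitute the result into the sum of (9). This yields
$$\mathcal E\le K(1/\alpha+T\Delta)+K(\eta/\alpha)^2(\mathcal E+\mathcal G).\tag{11}$$
Here $K$ does not depend on $K_0$. For large $K_0$, the term $\mathcal E$ on the right can therefore be absorbed. The first $t_0$ iterations add at most $C/\alpha$ to the sum in Proposition 4, which proves its first claim.

By Proposition 1, $\langle\nabla\lambda_t,\bar\theta_t\rangle\ge\|\nabla\lambda_t\|^2/(C_\phi^2+\gamma)$. Smoothness of $\lambda$ and (10) give
$$\lambda_{t+1}\le\lambda_t-c\eta\|\nabla\lambda_t\|^2+C\eta X_t.$$
Summing gives $\mathcal G\le C(1/\eta+\mathcal E)$. Substitute this into (11) with $\eta=\alpha/K_0$. For $K_0$ large enough,
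$$\mathcal E+\mathcal G\le K(1/\alpha+T\Delta).\tag{12}$$
Since $\|\nabla J\|\le\|\nabla\lambda\|/\beta\le C$, Theorem 1 follows. ∎

## C Global Optimality Analysis

All sums in this section run over $t_0\le t<T$.

### C.1 Performance Difference Identity

We have $\lambda h(x)=w(x)\sum_{s'}P(s'|x)\bar h(s')$. Integrating against $\xi^*$ gives $\lambda\xi^*(h)=\lambda^*\xi^*(\bar h)$. Therefore
$$\xi^*(A)=-(\lambda-\lambda^*)\,\xi^*(\bar h)\le-(\lambda-\lambda^*)/H.$$

Let $b_t=\xi^*(\phi_{\omega_t})=-\nabla{\rm KL}(\omega_t)$. Smoothness gives
$${\rm KL}(\omega_{t+1})\le{\rm KL}(\omega_t)+\eta\, b_t^\top(\bar\theta_t+e_t^\theta)+C\eta^2.$$
Also ${\rm KL}(\omega_{t_0})\le{\rm KL}(\omega_0)+C$, because $\eta t_0\le C$. Write $b_t^\top\bar\theta_t=\xi^*(A_t)-\xi^*(A_t-\phi_t^\top\bar\theta_t)$. Summing and applying Cauchy–Schwarz, we obtain
$$\frac1H\sum\mathbb E(\lambda_t-\lambda^*)\le\frac{{\rm KL}(\omega_0)+C}\eta+C\eta T+T\sqrt{\varepsilon_{\rm actor}}+\sum\mathbb E[b_t^\top e_t^\theta].\tag{13}$$

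### C.2 Proof of Theorem 2

We treat the last sum in (13) by summation by parts, as in Polyak & Juditsky (1992).

Let $d_t=\alpha Y_tg_t/v_t$. The projection moves $p_t+d_t$ by at most $\|d_t\|$. It acts only if $\|e_t\|>1/2$ or $\|d_t\|>1/2$. So it moves the point by at most $4\|d_t\|X_t+2\|d_t\|^2$.

On $\{v_t\ge v_*\}$ we have $\mathbb E_t\|d_t\|\le K\alpha$ and $\mathbb E_t\|d_t\|^2\le K\alpha^2\chi^k$. On the same event, $|1/v_t-1|\,\|e_t\|\le C(N_t+X_t)$. With (5) and (8), this gives
$$\mathbb E\big\|\mathbb E_t[p_{t+1}-p_t]+\alpha G_te_t\big\|\le K\alpha\big(\mathbb E(X_t+N_t)+\alpha\chi^k+\rho^k\big).\tag{14}$$

Put $u_t=G_t^{-\top}(b_t,0)$, so that $b_t^\top e_t^\theta=u_t^\top G_te_t$. By Lemma 1, $\|u_t\|\le K$ and $\|u_{t+1}-u_t\|\le K\eta\|\theta_t\|$.

Put $q_t=(\theta_t,e_t^\lambda)$. It is bounded, and (10) gives $\|q_t\|^2\le C(X_t+\|\nabla\lambda_t\|^2)$. Now
$$u_t^\top(p_{t+1}-p_t)=(u_{t+1}^\top q_{t+1}-u_t^\top q_t)-(u_{t+1}-u_t)^\top q_{t+1}+u_t^\top(0,\lambda_{t+1}-\lambda_t).$$
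The first term telescopes to at most $K$ in absolute value. The second is bounded in absolute value by $K\eta(\|q_t\|^2+\|q_{t+1}\|^2)$. The third is bounded in absolute value by $K\eta(\|\nabla\lambda_t\|^2+\|q_t\|^2)$. By (14) and (12),
$$\Big|\sum\mathbb E[b_t^\top e_t^\theta]\Big|\le K\big(1/\alpha+T(\alpha\chi^k+\rho^k)\big).$$
Insert this into (13) and use $J-J^*\le(\lambda-\lambda^*)/\beta$. The first $t_0$ iterations add at most $t_0$ to the total gap. ∎

## D Proofs of the Lower Bounds

Call a learner *blind* if it observes only the time, its own actions and the costs.

**Lemma 2.** *Take two finite MDPs with the same state and action sets. In each, replace every state by $n=100N^2$ copies, one of which is drawn uniformly at each visit. Suppose an $N$-step learner solves a task for the class (4) with probability $2/3$ on every relabeling of both enlarged MDPs. Then some blind learner solves it with probability at least $0.65$ on both original MDPs.*

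*Proof.* Copying and relabeling preserve the values of state-independent policies, the critic $\bar\theta$, and membership in $\mathcal D(r)$.

Choose the relabeling uniformly at random, and reveal labels as states are visited. With probability at least $1-N^2/n$, all the copy indices drawn are distinct. Until a repetition occurs, each observed label is uniform among the unused labels. A blind learner can generate such labels itself. ∎

In each construction below, no output is correct for both MDPs. A successful learner must then have observation laws at total variation distance at least $0.3$.

### D.1 Proof of Theorem 3

**The instances.** Fix $0\le p\le q\le1$, a small $\iota>0$, and a large integer $k$. A state consists of an age $y\in\{0,\dots,k\}$ and a fresh bit. The bit is Bernoulli$(p)$ if $y=0$ and Bernoulli$(q)$ otherwise. The initial age is $0$.

With probability $1-r$, the chain regenerates. The new age is then $1$ with probability $\iota$ and $0$ otherwise. With probability $r$, the age moves to $y+1$ if $1\le y<k$, and to $0$ otherwise.

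The cost equals the bit, except at age $k$. There it equals $a_i$ in MDP $i\in\{1,2\}$. Both MDPs lie in $\mathcal D(r)$.

Put $w_p=1+p(W-1)$, and define $w_q$ in the same way. We use two choices of parameters:

- **Choice I:** $p=0$ and $q=1$. Then $w_q/w_p=W$.
- **Choice II**, when $rW<1$: $p=1/(W+1)$ and $q=1/2$. Then $w_q/w_p=q^2/p+(1-q)^2/(1-p)=\chi_0$.

In both cases $rw_p<1$.

**Separation.** Let $u=1+(W-1)\Pr(a_i=1)$. The mean weights at ages $0$, $1\le y<k$ and $k$ are $w_p$, $w_q$ and $u$. The number $\lambda$ is the Perron root of the age chain with these weights. Expanding its eigenvector equation up to the next regeneration gives
$$\sum_{n\ge1}f_n=1,\qquad f_n=(1-r)r^{n-1}\lambda^{-n}\big[(1-\iota)w_p^n+\iota E_n\big].\tag{15}$$
Here $E_n=w_q^n$ for $n<k$, and $E_n=w_q^{k-1}uw_p^{n-k}$ for $n\ge k$.

Fix $\lambda_1>\max(w_p,rw_q)$. At $\lambda=\lambda_1$, the series is at most
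$$\frac{(1-r)w_p}{\lambda_1-rw_p}+O(\iota),$$
uniformly in $k$ and $u$. This is below $1$ for small $\iota$. Hence $\lambda\le\lambda_1$.

For $n\ge k$ we have $f_{n+1}\le rw_pf_n$, so $\sum nf_n\le k+O(1)$. Implicit differentiation of (15) gives
$$\frac{d\lambda}{du}=\frac{\lambda\sum_n\partial_uf_n}{\sum_nnf_n}\ge\frac{(1-r)\iota}{k+O(1)}\Big(\frac{rw_q}{\lambda_1}\Big)^{k-1}.$$
Now fix any $\varrho<\min(1,rw_q/w_p)$. For all small $\iota$, and then all large $k$, the derivative of $J_i$ with respect to $\Pr(a_i=1)$ is at least $\varrho^k$.

By (4), it follows that $|J_1'|\ge\varrho^k|\cos\omega|/4$ and $|J_2'|\ge\varrho^k|\sin\omega|/4$, while $J_2'(0)=0$. The optimality gaps are at least $\varrho^k(1+\sin\omega)/4$ and $\varrho^k(1+\cos\omega)/4$. By Proposition 1, the two values of $\bar\theta_0$ also differ by at least $c\varrho^k$.

So for $\epsilon\le c\varrho^k$, no output is correct for both MDPs. Take the largest such $k$.

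**Testing under Choice I.** The two MDPs behave identically until age $k$ is reached. This happens within $N$ steps with probability at most $Nr^{k-1}$. Hence
$$N\ge c\,\epsilon^{-\log(1/r)/\log(1/\varrho)}.$$
If $rW\ge1$, let $\varrho\to1$. This proves (c). If $rW<1$, let $\varrho\to rW$. The exponent tends to $2+\log(rW^2)/\log(1/(rW))$, which gives the second term in (b).

For (a), pick $\chi'\in(1,\chi)$. Scale the costs down so that the largest weight is $W=\chi'/\rho$, and take $r=\rho/W$. Proposition 2 gives Assumption 1(a) and 1(b).

To check 1(c), let $f(0)=\sqrt\iota$ and $f(y)=1$ for $y\ge1$. Conditionally on any state and action with age $y$,
$$\mathbb E[w^2f(y')]\le\max\{W^2(r+2\sqrt\iota),\,1+\sqrt\iota\}\,f(y)\le\chi f(y)$$
for small $\iota$. Therefore $\mathbb E_xM_n^2\le\chi^n/\sqrt\iota$, and $\lambda\ge1$. Since $rW^2=\chi'$, letting $\chi'\to\chi$ proves (a).

**Testing under Choice II.** By Lemma 2, it suffices to consider a blind learner. Fix its random seed, and reveal to it all times at which the age is $1$. These times form an i.i.d. Bernoulli process with the same law in both MDPs. They cut the trajectory into at most $N$ cycles, whose hidden randomness is conditionally independent.

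Inside a cycle, an age in $\{1,\dots,k-1\}$ advances with probability $r_1=r/(1-(1-r)\iota)$. Otherwise it falls to $0$ and stays there. The two MDPs agree before the first cycle and on cycles shorter than $k$.

Consider a cycle of length $n\ge k$, and condition on the earlier observations. Let $\mathsf P_i$ be the law of its cost sequence in MDP $i$. Write $\mathsf p$ and $\mathsf q$ for the two Bernoulli laws, and $\mathsf 1$ for counting measure on $\{0,1\}$.

Falling to age $0$ at the second step has probability $1-r_1$. Reaching age $k$ has probability $r_1^{k-1}$. So, pointwise,
$$\mathsf P_2\ge(1-r_1)\,\mathsf q\otimes\mathsf p^{\otimes(n-1)},\qquad|\mathsf P_1-\mathsf P_2|\le r_1^{k-1}\,\mathsf q^{\otimes(k-1)}\otimes\mathsf 1\otimes\mathsf p^{\otimes(n-k)}.$$
It follows that
$${\rm KL}(\mathsf P_1\|\mathsf P_2)\le\sum\frac{(\mathsf P_1-\mathsf P_2)^2}{\mathsf P_2}\le\frac{r_1^{2k-2}\chi_0^{k-2}}{(1-r_1)p(1-p)}.$$
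The chain rule and Pinsker's inequality force $N\ge c(r_1^2\chi_0)^{-k}$. As $\iota\to0$ and $\varrho\to r\chi_0$, the exponent of $1/\epsilon$ tends to
$$\frac{\log(1/(r^2\chi_0))}{\log(1/(r\chi_0))}=2+\frac{\log\chi_0}{\log(1/(r\chi_0))}.$$
This completes (b). ∎

### D.2 Proof of Theorem 4

The next lemma is a finite version of the theorem of Kupper & Schachermayer (2009). Its proof uses two classical facts (Aczél, 1966):

- Let $f:\mathbb R^2\to\mathbb R$ be continuous, symmetric and strictly increasing in each variable. Suppose $f(x,x)=x$ and $f(f(x,y),f(z,t))=f(f(x,z),f(y,t))$. Then $f$ is a quasi-arithmetic mean.
- A quasi-arithmetic mean that commutes with translations is arithmetic or exponential.

**Lemma 3.** *Suppose $\mathcal R$ is not in the entropic family. Then there are independent uniform variables $U,U'$ on finite sets and a function $g$ such that $\mathcal R_U(\mathcal R_{U'}\,g(U,U'))\ne\mathcal R(g(U,U'))$.*

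*Proof.* Suppose equality always holds. Let $f(x,y)$ be the risk of a fair choice between $x$ and $y$. Then $f(f(x,y),f(z,t))$ is the risk of a uniform choice among four values. So it is symmetric in all four.

For $x\ge y$, write $f(x,y)=x-\psi(x-y)$. The axioms make $\psi$ continuous, concave and nondecreasing, with $0\le\psi(t)\le t/2$.

Suppose that $\psi$ is neither identically zero nor strictly increasing. Then, for some $s>0$, it increases strictly on $[0,2s]$ and equals a constant $a\le s$ afterwards. Pairing the values $0,-s,-2s,-4s$ in two ways gives
$$f(f(0,-2s),f(-s,-4s))=-a-\psi(s),$$
$$f(f(0,-4s),f(-s,-2s))=-a-\psi(s+\psi(s)-a).$$
These differ because $\psi(s)<a$, a contradiction.

Hence $f$ is the maximum, or it is strictly increasing in each variable. In the second case the two facts apply, and convexity excludes a negative exponent. So $f$ agrees with a member of the entropic family.

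By induction, $\mathcal R$ agrees with this member on all laws with dyadic probabilities. Any finitely supported law lies, in stochastic order, between dyadic laws with the same support and arbitrarily close probabilities. Monotonicity extends the agreement to all laws, contrary to the hypothesis. ∎

**Two gadgets.** We construct two subchains on stages 2–4 that have different values but look identical to a blind learner. Only stage 4 has a cost.

Suppose first that $\mathcal R$ is not in the entropic family, and take $g$ from Lemma 3. We may assume $g\ge0$. One gadget draws $U$ on entering stage 3 and $U'$ on entering stage 4. The other draws both on entering stage 4. Each charges $g(U,U')$ and ignores the actions. Their values differ under both (2) and (3).

It remains to treat (3) when $\mathcal R$ is in the entropic family but is not the mean. Both gadgets draw a fair bit $U$ on entering stage 4. One charges $U$ and has value $\mathcal R(U)>1/2$. The other charges $U\oplus a_3$ and has value $1/2$. In either gadget, a blind learner sees a fair bit independent of its actions.

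**The instances.** Let the two values be $v$ and $v+\Gamma$, with $\Gamma>0$. In MDP $i$, the first action leads to the higher gadget exactly when $a_i=1$. The observations of a blind learner have the same law in both MDPs.

Under (3), $J_i=v+\Gamma\Pr(a_i=1)$. Thus $J_1'=\frac\Gamma4\cos\omega$ and $J_2'=-\frac\Gamma4\sin\omega$. With $\epsilon_0=\Gamma/10$, no output is correct for both MDPs. Lemma 2 proves (b).

Under (2), $J_i=v+\Phi(\Pr(a_i=1))$, where $\Phi(p)=\mathcal R(\Gamma\mathbf 1_E)$ for an event $E$ of probability $p$. The function $\Phi$ is nondecreasing. We show that it has a positive derivative somewhere in $(0,1)$.

Let $p<p'$ have a rational ratio, and let $E'$ have probability $p'$. Then $(p/p')\mathbf 1_{E'}$ is an average of indicators of events of probability $p$. Convexity and monotonicity give
$$\Phi(p')\le\Phi(p)+\Gamma(1-p/p').$$
By monotonicity this extends to all $0<p<p'$. So $\Phi$ is locally Lipschitz on $(0,1]$.

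Suppose $\Phi$ were constant there, and hence equal to $\Gamma$. For any event $E$ of positive probability, the map $t\mapsto t-\mathcal R(t\mathbf 1_E)$ is concave and nonnegative on $[0,\infty)$. It vanishes at $t=\Gamma$, so it vanishes identically. Monotonicity would then make $\mathcal R$ the maximum, which is excluded.

Hence $\Phi'(p_0)>0$ for some $p_0\in(0,1)$. Use this $p_0$ in (4), with $0<p_1<\min(p_0,1-p_0)$. Then $J_1'(0)=p_1\Phi'(p_0)>0$. Also $J_2'(0)=0$, because $\Phi$ is locally Lipschitz and the cosine has zero derivative at $0$. Lemma 2 with $\epsilon_0=p_1\Phi'(p_0)/3$ proves (a). ∎
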